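\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\sparse}{sparse}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Global Linear Computations from Local Rules,\\ One Node at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that exchange information only with their neighbors can still compute functions of the whole network state. Costello and Egerstedt showed that a connected, undirected network with self-loops and freely chosen, time-varying weights can compute, in finite continuous time, exactly the linear transformations of positive determinant. We prove this theorem by one short induction on the number of nodes. The inductive step uses a single edge, and it needs no controllability theory, commutators, pivoting, or theorem on generators of matrix groups. For $n$ nodes, the same step gives a fixed sequence of $n^2$ one-parameter local moves that realizes every such transformation, and no shorter fixed sequence does so.
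\end{abstract}

\section{Introduction}
In a multi-agent system, the objective usually concerns the whole network, while each agent sees only its neighbors. Averaging is the standard example: under the consensus protocol on a connected, undirected graph, every node value tends to the mean of the initial values, e.g., \cite{ME}. The network can thus be viewed as a device that applies a matrix to its initial state.

Costello and Egerstedt \cite{CE} determined which matrices such a device can apply exactly, in finite time, when its weights may vary with time. For a connected, undirected graph with self-loops, these are the matrices of positive determinant. In this paper we ask two questions about their result: {\it How little is needed to prove it? How many local moves does a computation take?}

The proof in \cite{CE} computes Lie brackets, verifies a rank condition, and appeals to Chow's theorem and to the connectedness of the set of matrices of positive determinant. Lie-algebraic methods also give the extension to strongly connected digraphs with at least one self-loop \cite[Prop.~3]{WLLPS}; see also \cite[Sec.~3]{BBLZ}. The simplest earlier argument that we know is the one used for a discrete-time problem by Belabbas, Bivziuk, Liberzon, and Zharnitsky \cite[Thm.~2.2]{BBLZ}, which carries over readily to the present setting. It has three parts: a commutator identity for shears, an induction along paths that produces a shear between any two nodes, and the theorem that shears generate the special linear group. The last part is itself proved by a second induction, namely Gaussian elimination, with a repair whenever a pivot vanishes.

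All of these arguments first show that the network can imitate a complete graph, and then invoke a theorem that settles the complete graph. Our proof has neither stage. We remove one node and observe that, by induction, the others can perform any orientation-preserving change of basis among themselves. Two such changes of basis funnel everything that the removed node must send or receive through a single edge. The induction hypothesis thus does all the routing, and what remains is one block-matrix identity.

The ingredients have precedents. Combining a group acting on $n-1$ coordinates with one plane rotation is the idea behind the generalized Euler angles of Hurwitz \cite{Hur}, and alternating reductions from the left and right are familiar from bidiagonalization \cite{GK}. The RowCol algorithm for binary matrices \cite{Wu} clears the row and column of a node whose removal leaves the graph connected, using explicit operations along Steiner trees. Rotations along a spanning tree are used to factor unitary matrices in \cite[Lemma~II.1]{BOB}, and we borrow that device when counting moves. Our contribution is the short proof of the theorem of \cite{CE} and the count that comes with it. No result from these works is assumed.

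Section \ref{sec:def} sets up the problem, and Section \ref{sec:exist} contains the whole proof. Section \ref{sec:sched} counts the moves, and Section \ref{sec:ex} works out two examples.

\section{Problem Definition}
\label{sec:def}
We use the model of \cite{CE}. Throughout, a {\it network} is a connected graph $G=(V,E)$ on $V=\{1,\dots,n\}$ that is undirected and has a self-loop at every node. We write $\sparse(G)$ for the space of real $n\times n$ matrices $M$ with $M_{ij}=0$ whenever $(i,j)\notin E$. These matrices need not be symmetric, and their entries may have any sign and size.

Node $i$ holds a scalar $x_i$, and the state $x\in\R^n$ obeys
\begin{equation}
\dot x(t)=W(t)x(t),\qquad W(t)\in\sparse(G),
\end{equation}
with $W$ piecewise continuous. The network computes $T$ if $x(t_f)=Tx(t_0)$ for every initial state. In terms of the state transition matrix $\X$, the task is the following.

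\medskip
\noindent
{\bf Problem 1 [Local Computation]}

\noindent
{\it For a network $G$, a real $n\times n$ matrix $T$, and times $t_0<t_f$, find a piecewise continuous $W:[t_0,t_f]\to\sparse(G)$ such that
\begin{equation}
\dot{\X}=W\X,\qquad \X(t_0)=I,\qquad \X(t_f)=T.
\end{equation}}

\section{On the Existence of Solutions}
\label{sec:exist}
We begin with the obstruction. Wherever $W$ is continuous, $\frac{d}{dt}\det\X=(\tr W)\det\X$. This integrates to Liouville's formula,
\begin{equation}
\det\X(t_f)=\exp\int_{t_0}^{t_f}\tr W(t)\,dt>0,
\end{equation}
and proves the necessary condition.

\begin{lem}
\label{lem:nec}
If Problem 1 has a solution, then $\det T>0$.
\end{lem}

In particular, as noted in \cite{CE}, two or more nodes cannot compute an exact consensus in this model, since $T$ would have equal rows. The main theorem says that there is no other obstruction.

\begin{framed}
\begin{thm}[Costello and Egerstedt \cite{CE}]
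\label{thm:main}
For every network $G$ and all $t_0<t_f$, Problem 1 is solvable if and only if $\det T>0$. In that case, $W$ can be taken piecewise constant.
\end{thm}
\end{framed}

Let $\HH(G)$ be the set of finite products
\[
e^{M_N}\cdots e^{M_1},\qquad M_1,\dots,M_N\in\sparse(G).
\]
It is a group, since $(e^{M})^{-1}=e^{-M}$. Problem 1 is solvable for each such product: cut $[t_0,t_f]$ into $N$ intervals of equal length $h$, and put $W=M_k/h$ on the $k$th.

Let $e_i$ denote the $i$th standard basis vector, and put $\II_{ij}=e_ie_j^\top$. For every node $i$ and every neighbor $j\neq i$, the group $\HH(G)$ contains the {\it moves}
\begin{align*}
D_i(s)&=\exp\big((\ln s)\II_{ii}\big), && s>0,\\
S_{ij}(a)&=\exp(a\II_{ij})=I+a\II_{ij}, && a\in\R,\\
R_{ij}(\theta)&=\exp\big(\theta(\II_{ij}-\II_{ji})\big), && \theta\in\R.
\end{align*}
The scaling $D_i(s)$ multiplies $x_i$ by $s$, the shear $S_{ij}(a)$ adds $ax_j$ to $x_i$, and $R_{ij}(\theta)$ rotates the $(x_i,x_j)$-plane clockwise through the angle $\theta$.

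We need one fact from linear algebra.

\begin{lem}
\label{lem:axis}
For every $v\in\R^m$ and $p\in\{1,\dots,m\}$, there is an $m\times m$ matrix $B$ with $\det B>0$ such that $Bv$ is a multiple of $e_p$.
\end{lem}

\begin{proof}
For the rows other than row $p$, take $m-1$ independent vectors orthogonal to $v$. Complete them to a basis with row $p$, and choose its sign so that $\det B>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:nec}, it remains to show that $\det T>0$ implies $T\in\HH(G)$. We use induction on $n$. For $n=1$, we have $T=D_1(T)$.

Let $n\geq2$. Number the nodes so that node $n$ is a leaf of a spanning tree, and let $p$ be its neighbor in that tree. The first $n-1$ nodes then form a network. The induction hypothesis for these nodes, together with the scalings at node $n$, gives
\begin{equation}
\label{eq:ih}
\begin{bmatrix}A&0\\0&s\end{bmatrix}\in\HH(G)
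\quad\text{whenever }\det A>0,\ s>0.
\end{equation}
Write $\widehat{A}=\diag(A,1)$.

Let $b\in\R^{n-1}$ be the last column of $T$ without its last entry. Lemma \ref{lem:axis} gives $B$ with $\det B>0$ and $Bb\in\R e_p$. The last column of the invertible matrix $\widehat BT$ is then a nonzero vector in the plane of $e_p$ and $e_n$, so some rotation $R=R_{pn}(\theta)$ turns it into $se_n$ with $s>0$. Hence
\[
R\widehat BT=\begin{bmatrix}A&0\\c^\top&s\end{bmatrix}
\]
for some $A$ and $c$, and taking determinants shows that $\det A>0$. Lemma \ref{lem:axis} also gives $C$ with $\det C>0$ and $Cc=\gamma e_p$ for some $\gamma\in\R$. Therefore
\begin{equation}
\label{eq:key}
\begin{aligned}
R\,\widehat B\,T\,\widehat C^\top
&=\begin{bmatrix}AC^\top&0\\ \gamma e_p^\top&s\end{bmatrix}\\
&=\begin{bmatrix}AC^\top&0\\0&s\end{bmatrix}S_{np}(\gamma/s).
\end{aligned}
\end{equation}
The factors $R$ and $S_{np}(\gamma/s)$ are moves, and $\widehat B$, $\widehat C^\top$, and $\diag(AC^\top,s)$ lie in $\HH(G)$ by Equation \ref{eq:ih}. Since $\HH(G)$ is a group, $T\in\HH(G)$.
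\end{proof}

The inductive step has no exceptional cases: it applies as written when $b$, $c$, or $T_{nn}$ vanishes, and when $n=2$. The rotation uses both directions of an edge, as the model of \cite{CE} permits. The argument does not address the directed networks of \cite{WLLPS,BBLZ}.

\section{Shortest Schedules of Local Interactions}
\label{sec:sched}
Once a computation is known to be possible, it is natural to ask how many steps it takes. It would also be convenient to fix the order of the interactions in advance, so that a new target requires only a new scalar gain at each step.

\medskip
\noindent
{\bf Problem 2 [Shortest Schedule]}

\noindent
{\it For a network $G$, find a shortest list $M_1,\dots,M_N\in\sparse(G)$ such that every $T$ with $\det T>0$ can be written as
\begin{equation}
\label{eq:sched}
T=e^{a_NM_N}\cdots e^{a_1M_1},\qquad a_1,\dots,a_N\in\R.
\end{equation}}

The proof of Theorem \ref{thm:main} uses the induction hypothesis three times, for $B$, $C^\top$, and $AC^\top$. However, $B$ and $C$ each have to align only one vector, and this can be done cheaply by the method of \cite[Lemma~II.1]{BOB}.

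\begin{lem}
\label{lem:sweep}
Let $p$ be a node of a network with $m$ nodes. There is a list of $m-1$ edges such that every $v\in\R^m$ is mapped to a multiple of $e_p$ by successive rotations on these edges. Only the angles depend on $v$.
\end{lem}

\begin{proof}
List the nodes $i\neq p$ in order of nonincreasing distance from $p$, and fix for each a neighbor $j(i)$ that is closer to $p$. In this order, apply a rotation $R_{i\,j(i)}$ that makes the $i$th entry zero. For a later node $k$, we have $k\neq i$, and $j(k)$ is strictly closer to $p$ than $i$ is. The $i$th entry therefore stays zero.
\end{proof}

\begin{thm}
\label{thm:count}
For every network with $n$ nodes, the shortest length in Problem 2 is $n^2$. It is attained by a list in which each factor is a scaling at one node, or a shear or rotation on one edge.
\end{thm}

\begin{proof}
For $n=1$, one scaling suffices. For $n\geq2$, follow the proof of Theorem \ref{thm:main}, taking $B$ and $C$ from Lemma \ref{lem:sweep} applied to the first $n-1$ nodes. Each is a product of $n-2$ rotations, and so is orthogonal with determinant one. Equation \ref{eq:key} becomes
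\begin{equation}
\label{eq:rec}
T=\widehat B^\top R^\top\diag(AC^\top,1)\,D_n(s)\,S_{np}(\gamma/s)\,\widehat C.
\end{equation}
By induction, $AC^\top$ takes $(n-1)^2$ moves, and so $T$ takes
\[
(n-2)+1+(n-1)^2+1+1+(n-2)=n^2.
\]
The type, location, and order of these moves depend only on choices made in $G$, and not on $T$.

Conversely, the right side of Equation \ref{eq:sched} is a smooth function of $(a_1,\dots,a_N)\in\R^N$. If $N<n^2$, its image in $\R^{n\times n}$ has measure zero, and cannot contain the nonempty open set $\{T:\det T>0\}$.
\end{proof}

The lower bound concerns steps with one free gain each. It does not rule out using fewer time intervals when several weights are tuned independently within each interval.

\section{Examples}
\label{sec:ex}
We illustrate Equation \ref{eq:rec} with two tasks considered in \cite{CE}, each placed on a path graph. Moves equal to the identity are omitted.

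\subsection{Averaging at One Node}
On the path $1$--$2$--$3$, suppose that node $3$ is to obtain the average while the other nodes recover their initial values:
\[
T_{avg}=\begin{bmatrix}1&0&0\\0&1&0\\1/3&1/3&1/3\end{bmatrix}.
\]
Here $p=2$, and we may take $B$ and $R$ to be identity matrices. Then $A=I$, $s=1/3$, and $c=(1/3,1/3)^\top$. The choice $\widehat C=R_{12}(-\pi/4)$ gives $\gamma=\sqrt2/3$, so
\[
T_{avg}=R_{12}(\pi/4)\,D_3(1/3)\,S_{32}(\sqrt2)\,R_{12}(-\pi/4).
\]
Starting from $x=\xi$, the rightmost factor places $(\xi_1+\xi_2)/\sqrt2$ at node $2$. Node $3$ forms the sum and divides it by three, and the final rotation restores nodes $1$ and $2$.

\subsection{Exchanging Node Values}
On the path $1$--$2$--$3$--$4$, let $T_{swap}$ exchange the values of nodes $1$ and $2$, and also those of nodes $3$ and $4$. Either exchange alone is impossible by Lemma \ref{lem:nec}. In \cite{CE}, weights for this target are found numerically from two successive boundary value problems. Removing nodes $4$, $3$, and $2$ in turn gives the closed form
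\[
T_{swap}=R_{34}(\pi/2)\,R_{23}(\pi)\,R_{12}(\pi/2).
\]
Indeed, the three moves act as
\begin{align*}
(\xi_1,\xi_2,\xi_3,\xi_4)&\mapsto(\xi_2,-\xi_1,\xi_3,\xi_4)\\
&\mapsto(\xi_2,\xi_1,-\xi_3,\xi_4)\\
&\mapsto(\xi_2,\xi_1,\xi_4,\xi_3).
\end{align*}
The first rotation leaves an unwanted sign, the second passes it across the middle edge, and the third cancels it.

\section{Conclusions}
The theorem of Costello and Egerstedt follows from one observation: if a network can compute every transformation of positive determinant, then it still can after a new node, with its self-loop, is attached by one undirected edge. Equation \ref{eq:key} verifies this with one rotation, one shear, and one scaling involving the new node. Repeating the step gives a fixed schedule of $n^2$ one-parameter moves, which is the least possible length for such a schedule.

\end{document}
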